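\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\newcommand{\gJ}{\nabla\hat J}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}

\title{Minimax-Optimal Model Selection for Inverse Reinforcement Learning
via Clipped Structural Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

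\begin{abstract}
Gradient-based inverse reinforcement learning (IRL) needs a reward model,
and structural risk minimization (SRM) can choose one from data. For $M$
trajectories of length $T$, the guarantee of Qu, He, Duan and Chen has an
error of order $GTH/\sqrt M$, where $H$ is the effective horizon of the
discount and $G$ is a uniform bound on the policy score. This paper
determines the optimal order. We give an SRM scheme with clipped gradients
whose guarantee replaces $GTH$ by $\nu T\sqrt H+GH\sqrt T$, where $\nu^2$
and $G^2$ bound only the average spectral norm and the average trace of the
Fisher information. Unbounded scores are therefore allowed. For a
$d$-dimensional policy with isotropic Fisher information, the required number
of trajectories drops by a factor of order $\min\{dH,T\}$. A lower bound
matches the new guarantee up to an absolute constant, and the earlier
selection rule is shown to lose the whole factor. The upper bound also holds
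for the norm of the mean gradient, which vanishes exactly at the rewards that
make the expert stationary.
\end{abstract}

\section{Introduction}
Many control tasks are easier to demonstrate than to specify. Inverse
reinforcement learning (IRL) turns demonstrations into a reward function,
which can then be optimized under new conditions
\cite{abbeel,ziebart}. Gradient-based IRL \cite{pirotta} looks for a reward
at which the policy gradient of the expert vanishes. It needs neither a
transition model nor repeated solutions of the forward problem.

Most statistical results for IRL fix the model in advance. \cite{ramponi}
bounds the error of linear reward weights recovered from a gradient-based
learner. \cite{belomestny} estimates a canonical reward of an
entropy-regularized expert. \cite{schlag} proves $O(1/M)$ rates for
entropy-regularized IRL over one linear class. These results concern other
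criteria than ours, and they do not say how to choose among reward classes.

Choosing among classes is the purpose of structural risk minimization (SRM)
with Rademacher penalties \cite{koltchinskii,bbl}. Qu, He, Duan and Chen
\cite{qu} brought SRM to gradient-based IRL. Their Theorem~2 is the closest
earlier result and, to our knowledge, the best guarantee for this problem.
It sums the norms of all discounted scores along a trajectory. It thus needs
a bound $G$ on the scores and pays the factor $GTH$, where $T$ is the
trajectory length and $H\approx\min\{T,1/(1-\gamma)\}$ for the discount
$\gamma$. For a single reward, the orthogonality argument used in variance
bounds for policy gradients \cite{papini} gives the smaller factor
$GT\sqrt H$. We show that a still smaller factor holds uniformly over
rewards, and that it cannot be improved.

The difficulty is that a reward may depend on the past scores, so the
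gradient estimate is not a martingale. We control all rewards at once by the
barrier method of \cite{bss}, which was applied to independent random vectors
in \cite{sv} and given a stable-rank form in \cite{cnw}. Our contributions
are the following.
\begin{itemize}
\item We bound the largest gradient estimate over all rewards $|r|\le1$ by a
multiple of $\nu T\sqrt H+GH\sqrt T$ in root mean square. Here $\nu\le G$
measure the spectral norm and the trace of the Fisher information, and only
second moments are used.
\item We give an SRM scheme whose learning bound carries this factor in place
of $GTH$. Up to an absolute constant, its guarantee is never worse than that
of \cite{qu}. It also covers Gaussian policies, countably many classes, and
the stationarity criterion of \cite{pirotta}.
\item For the risk of \cite{qu}, we prove a lower bound that matches in the
horizon, discount, Fisher information, sample size, confidence level, and
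numbers of features and classes. We also prove that the rule of \cite{qu}
does not attain it.
\end{itemize}

Section~\ref{sec:pre} sets up the problem and lists the tools.
Section~\ref{sec:srm} develops the scheme and its guarantee.
Section~\ref{sec:low} gives the lower bounds and Section~\ref{sec:con}
concludes. The proofs are in the appendices.

\section{Preliminaries and Problem of Interest}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for
the Frobenius norm. The letters $c,c'$ denote positive absolute constants
that may change between occurrences. Suprema are assumed measurable.

\subsection{IRL with Unknown Reward Model}
An expert acts in a Markov decision process according to a policy
$\pi(a;s,\theta)$ with $\theta\in\R^d$. The transitions may be deterministic
or random. They are unknown, and so is the initial distribution $\D$. A
trajectory is $\tau=(z_1,\dots,z_T)$ with $z_t=(s_t,a_t)$, and the
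demonstration $\T=\{\tau^i\}_{i=1}^M$ consists of i.i.d.\ trajectories. For a
discount $\gamma\in[0,1)$, put
\[
H=\min\{T,\lceil 1/(1-\gamma)\rceil\}.
\]
The score is $g_t=\nabla_\theta\ln\pi(a_t;s_t,\theta)$, and the Fisher
information is $\mathcal I(s)=\E[g_tg_t^\top\mid s_t=s]$. As in the analysis
of \cite{qu}, the scores are available to the learner. Estimated scores are
treated in Remark~\ref{rem:plug}.

\begin{assumption}\label{as:score}
The scores satisfy the usual identity $\E[g_t\mid s_t]=0$, and numbers
$0<\nu\le G$ are known such that
\[
\frac1T\sum_{t=1}^T\E\|\mathcal I(s_t)\|\le\nu^2,\qquad
\frac1T\sum_{t=1}^T\E\|g_t\|^2\le G^2 .
\]
\end{assumption}
The choice $\nu=G$ is always valid. If $\mathcal I(s)$ is a multiple of the
identity, one can take $\nu=G/\sqrt d$.

\begin{problem}\label{pr:main}
Given $\T$ and classes $\{\F_j\}_{j=1}^C$, $C\le\infty$, of rewards with
$|r|\le B$, select $j$ and $r\in\F_j$ so that the risk \eqref{eq:risk} below
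is as small as possible.
\end{problem}
Unbounded reward models are first clipped to $[-B,B]$, as in \cite{qu}.

\subsection{Policy Gradient Risks}
The REINFORCE estimate \cite{williams}, in the form used by \cite{qu}, is
\begin{equation}\label{eq:grad}
\gJ_\tau(r)=\sum_{t=1}^Tg_t\sum_{k=t}^T\gamma^{k-t}r(z_k)
=\sum_{k=1}^Te_k\,r(z_k),\qquad e_k:=\sum_{t=1}^k\gamma^{k-t}g_t .
\end{equation}
We consider risks of the form
\begin{equation}\label{eq:risk}
\epsilon_\D(r)=\varphi\big(\E\,l(\gJ_\tau(r))\big).
\end{equation}

\begin{assumption}\label{as:loss}
The map $l:\R^d\to\R^m$ is $L$-Lipschitz and vanishes at $0$. The map
$\varphi:\R^m\to\R$ is $1$-Lipschitz.
\end{assumption}

Two cases matter. With $m=1$ and $\varphi(y)=y$ we obtain the
\emph{trajectory risk} $\E\,l(\gJ_\tau(r))$, which is the risk of \cite{qu}.
With $l(y)=y$ and $\varphi=\|\cdot\|$ we obtain the \emph{stationarity risk}
$\|\E\gJ_\tau(r)\|$, in the spirit of \cite{pirotta}.

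The two can rank rewards differently. Take $T=1$ and
$a\sim\mathcal N(\theta,1)$ with $\theta=0$, so that $\gJ_\tau(r)=a\,r(a)$.
The parameter $\theta=0$ is optimal for $r=\mathbf 1\{|a|\le1\}$ and is not
even stationary for $r'=\mathbf 1\{0\le a\le1\}$. The stationarity risk is
zero at $r$ and positive at $r'$. With $l=|\cdot|$, however, the trajectory
risk of $r'$ is half that of $r$. For this reason we treat both risks.

\subsection{Rademacher Complexity}
Throughout, $\sigma$ is a vector of independent uniform signs and $\xi$ is a
standard Gaussian vector. The Gaussian width of a set $U$ of vectors or
matrices is $w(U)=\E\sup_{u\in U}\langle\xi,u\rangle$.

\begin{definition}
For a sequence $Z=(z_1,\dots,z_n)$, in which repetitions are allowed, let
\[
\Rad_Z(\F)=\E_\sigma\sup_{r\in\F}\frac1n\sum_{i=1}^n\sigma_ir(z_i),
\qquad \kappa(\F)=\sup_{n,Z}\sqrt n\,\Rad_Z(\F).
\]
\end{definition}
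Thus $\kappa(\F)$ is the best constant in a bound of the familiar form
$\Rad_Z(\F)\le\kappa/\sqrt n$.

We can now state the result to be improved. Let $\T_k=(z_k^i)_{i=1}^M$,
suppose that $\|g_t\|\le G_t$ almost surely, and put
\[
R_\T(\F)=L\sum_{t=1}^T\sum_{k=t}^T\gamma^{k-t}\max_i\|g^i_t\|\,
\Rad_{\T_k}(\F),\qquad
\Lambda_0=\sum_{t=1}^T\sum_{k=t}^T\gamma^{k-t}G_t .
\]
The rule of \cite{qu} minimizes
$\frac1M\sum_il(\gJ_{\tau^i}(r))+2R_\T(\F_j)$ over $j$ and $r\in\F_j$. Its
Theorem~2 states that, with probability $1-\delta$, the trajectory risk of
the minimizer is at most
\begin{equation}\label{eq:old}
\min_{j,\;r\in\F_j}\big\{\epsilon_\D(r)+4R_\T(\F_j)\big\}
+3LB\Lambda_0\sqrt{\frac{\ln(4(C+1)/\delta)}{2M}} .
\end{equation}
There $\Lambda_0$ is written with $\|g_t\|$ in place of $G_t$. It serves as
the range in a concentration inequality, so we read it as an almost sure
bound. When all $G_t$ equal $G$, we have $GTH/8\le\Lambda_0\le GTH$ by
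\eqref{eq:h} below.

Our proofs use the following published results.
\begin{itemize}
\item[(F1)] \emph{Concentration} \cite[Theorem~2.1 with $\alpha=1/3$, and
Lemma~A.4]{bbm}. Let $\mathcal L$ be a class of functions with values in
$[-K,K]$ and variances at most $v$, and let $Z$ be an i.i.d.\ sample of size
$M$. With probability at least $1-3\mathrm e^{-x}$, both
\[
\sup_{f\in\mathcal L}\Big(\E f-\frac1M\sum_if(z_i)\Big)
\le4\Rad_Z(\mathcal L)+\sqrt{\frac{2vx}M}+\frac{38Kx}{3M}
\quad\text{and}\quad
\Rad_Z(\mathcal L)\le2\E\Rad_Z(\mathcal L)+\frac{2Kx}M .
\]
\item[(F2)] \emph{Sudakov--Fernique} \cite[Section~7.2]{vershynin}. If two
centered Gaussian processes satisfy
$\E(X_u-X_{u'})^2\le\E(Y_u-Y_{u'})^2$ for all $u,u'$, then
$\E\sup_uX_u\le\E\sup_uY_u$.
\item[(F3)] \emph{Suprema of norms} \cite[Theorem~3.5(a) with the majorizing
measure bound (2.2)]{kmr}. For a bounded set $\mathcal M$ of matrices,
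$\E\sup_{A\in\mathcal M}\|A\sigma\|
\le c\,(\sup_{A\in\mathcal M}\|A\|_F+w(\mathcal M))$.
\item[(F4)] \emph{Little Grothendieck theorem} \cite[Section~5]{pisier}. If a
matrix $E$ satisfies $\|Eu\|\le W\|u\|_\infty$ for all $u$, then there is a
probability vector $\mu$ with
$\|Eu\|^2\le\frac\pi2W^2\sum_k\mu_ku_k^2$ for all $u$.
\item[(F5)] \emph{Bernoulli theorem} \cite[Theorem~1.1]{bl}. Every bounded
$U\subset\R^n$ lies in a sum $U'+U''$ such that $\sup_{u\in U'}\|u\|_1$ and
$w(U'')$ are both at most $c\,\E\sup_{u\in U}\langle\sigma,u\rangle$.
\end{itemize}

\section{Clipped SRM Scheme for IRL with Unknown Reward Model}\label{sec:srm}
We first find the scale of the gradient estimate and use it to define an
empirical risk. We then bound the complexity of the resulting loss class and
derive the learning guarantee. Assumptions~\ref{as:score} and~\ref{as:loss}
are in force throughout.

\subsection{Empirical Risk based on Clipped Policy Gradient}
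Define
\begin{equation}\label{eq:W}
W(\tau)=\max_{\|u\|_\infty\le1}\Big\|\sum_{k=1}^Tu_ke_k\Big\|
=\max_{\|v\|\le1}\sum_{k=1}^T|\langle v,e_k\rangle| ,
\qquad
\Lambda=5\big(\nu T\sqrt H+GH\sqrt T\big).
\end{equation}
By \eqref{eq:grad}, $\|\gJ_\tau(r)\|\le BW(\tau)$ for all $|r|\le B$
simultaneously.

\begin{lemma}\label{lem:W}
$\E\,W(\tau)^2\le\Lambda^2$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:W}.
\end{proof}
The number $W$ is the $\ell_\infty\to\ell_2$ norm of the matrix
$(e_1,\dots,e_T)$. For matrices with independent entries, this norm is
studied in \cite{gt}. Here the columns are dependent, and $s_t$ may depend on
all earlier actions.

Since $W$ may have only two moments, we truncate at a level that depends on
the confidence. This is a standard device in robust mean estimation
\cite{bubeck}. Fix $\delta\in(0,1)$ and weights $\rho_j>0$ with
$\sum_j\rho_j\le1$. For finite $C$ one can take $\rho_j=1/C$. Set
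\begin{equation}\label{eq:clip}
x_j=\ln\frac3{\rho_j\delta},\qquad
K_j=\frac{B\Lambda}7\sqrt{\frac M{x_j}},\qquad
l_j(y)=l\big(y\min\{1,K_j/\|y\|\}\big).
\end{equation}
Projection onto a ball is $1$-Lipschitz. Hence $l_j$ is $L$-Lipschitz,
$l_j(0)=0$ and $\|l_j\|\le LK_j$. The empirical risk on $\F_j$ is
\begin{equation}\label{eq:emp}
\hat\epsilon_j(r)=\varphi\Big(\frac1M\sum_{i=1}^Ml_j(\gJ_{\tau^i}(r))\Big).
\end{equation}

\subsection{SRM Scheme and Learning Bound}
We measure the complexity of the $j$-th loss class by
\[
P_j=\E_\sigma\sup_{r\in\F_j}
\Big\|\frac1M\sum_{i=1}^M\sigma_i\,l_j(\gJ_{\tau^i}(r))\Big\| .
\]

\begin{lemma}\label{lem:P}
For every demonstration $\T$, with $\bar e_k=\max_i\|e^i_k\|$,
\begin{align}
P_j&\le cL\,\frac{\kappa(\F_j)+B}{M}
\Big(\sum_{i=1}^MW(\tau^i)^2\Big)^{1/2},\label{eq:Pa}\\
P_j&\le cL\sum_{k=1}^T\bar e_k
\Big(\Rad_{\T_k}(\F_j)+\frac B{\sqrt M}\Big).\label{eq:Pb}
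\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:P}.
\end{proof}
Both bounds are vector contraction inequalities in the line of \cite{maurer}.
Bounds like \eqref{eq:Pa} are known, with extra logarithmic factors, for
scalar losses that are Lipschitz in the $\ell_\infty$ norm \cite{lei,fr}. Our
loss factors through a Euclidean space, and (F4) then removes the logarithms.

\begin{problem}[Clipped SRM-IRL Problem]
Given $\T$ and $\{\F_j\}_{j=1}^C$, find
\begin{equation}\label{eq:srm}
(\hat\jmath,\hat r)\in\mathop{\arg\min}_{j,\;r\in\F_j}
\big\{\hat\epsilon_j(r)+\pen_j\big\},\qquad
\pen_j:=4P_j+5LB\Lambda\sqrt{\frac{x_j}M}.
\end{equation}
\end{problem}
If the minimum is not attained, an approximate minimizer can be used, and its
optimization error is added to the bounds. Algorithm~\ref{alg} lists the
steps.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the following hold together.

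(i) Uniform bound: for all $j$ and all $r\in\F_j$,
$|\epsilon_\D(r)-\hat\epsilon_j(r)|\le\pen_j$.

(ii) SRM learning bound:
\begin{align}
\epsilon_\D(\hat r)
&\le\inf_{j,\;r\in\F_j}\big\{\epsilon_\D(r)+2\pen_j\big\}\label{eq:or1}\\
&\le\inf_{j,\;r\in\F_j}\bigg\{\epsilon_\D(r)
+cL\big(\nu T\sqrt H+GH\sqrt T\big)
\frac{\kappa(\F_j)+B\sqrt{\ln(3/(\rho_j\delta))}}{\sqrt M}\bigg\}.
\label{eq:or2}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{algorithm}[t]
\caption{Clipped SRM for IRL}\label{alg}
\KwIn{demonstration $\T$; classes $\F_j$ with weights $\rho_j$; constants
$\nu,G,B,L,\delta$}
Compute $\Lambda$ from \eqref{eq:W} and the vectors $e_k^i$ from
\eqref{eq:grad}\;
\For{each class $j$}{
Form $l_j$ by \eqref{eq:clip} and let $r_j$ minimize \eqref{eq:emp} over
$\F_j$\;
Compute $\pen_j$ from \eqref{eq:srm}\;}
\Return{the pair $(j,r_j)$ with the least value of
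$\hat\epsilon_j(r_j)+\pen_j$}
\end{algorithm}

Suppose that $\|g_t\|\le G$ and $\rho_j=1/C$. Inserting
$\Rad_{\T_k}(\F_j)\le\kappa(\F_j)/\sqrt M$ into \eqref{eq:old} gives
\eqref{eq:or2} with $GTH$ in place of $\nu T\sqrt H+GH\sqrt T$. The ratio of
these factors satisfies
\[
\frac{GTH}{\nu T\sqrt H+GH\sqrt T}\ge\frac12\sqrt\Gamma,\qquad
\Gamma:=\min\Big\{\frac{G^2}{\nu^2}H,\;T\Big\}\ge H .
\]
The number of trajectories that guarantees a given accuracy is therefore
divided by a factor of order $\Gamma$. For isotropic Fisher information,
$\Gamma=\min\{dH,T\}$.

\begin{remark}\label{rem:never}
The proof of (i) and \eqref{eq:or1} uses $\Lambda$ only through
$\E W^2\le\Lambda^2$. When $\|g_t\|\le G_t$, we have
$W(\tau^i)\le\sum_k\bar e_k\le\Lambda_0$, so the scheme may be run with
$\min\{\Lambda,\Lambda_0\}$ in place of $\Lambda$. Since
$\bar e_k\le\sum_{t\le k}\gamma^{k-t}\max_i\|g_t^i\|$, bound \eqref{eq:Pb}
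then gives $\pen_j\le c\,(R_\T(\F_j)+LB\Lambda_0\sqrt{x_j/M})$. Thus
\eqref{eq:or1} implies \eqref{eq:old}, up to an absolute constant in the
error terms, for every sample and every class. This includes classes with
$\kappa(\F_j)=\infty$.
\end{remark}

\begin{remark}\label{rem:plug}
Suppose the scheme is run with estimated scores $\tilde g^i_t$, which may
depend on all of $\T$. Let
$\Delta=\frac1{MT}\sum_{i,t}\|\tilde g^i_t-g^i_t\|$. Each $\gJ_{\tau^i}(r)$
moves by at most $BH\sum_t\|\tilde g^i_t-g^i_t\|$, so $\hat\epsilon_j(r)$ and
$P_j$ each move by at most $LBTH\Delta$. Hence (ii) holds with the extra term
$10LBTH\Delta$. The order of \eqref{eq:or2} is unchanged whenever
$\Delta=O(G/\sqrt{MT})$.
\end{remark}

\subsection{Linear Weighted Sum Case}
Call $\F_j$ a \emph{simplex class with $q_j$ features} if
\[
\F_j=\Big\{\sum_{p=1}^{q_j}\omega_p\phi^j_p:\ \omega\ge0,\
\|\omega\|_1=1\Big\},\qquad |\phi^j_p|\le B .
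\]
This is the normalization adopted in \cite{qu}. Taking the convex hull does
not change a Rademacher complexity, so Massart's lemma
\cite[Chapter~3]{mohri} gives $\kappa(\F_j)\le B\sqrt{2\ln q_j}$.
Substituting this in \eqref{eq:or2} yields the following.

\begin{corollary}\label{cor:lin}
For $C$ simplex classes and $\rho_j=1/C$, with probability at least
$1-\delta$,
\[
\epsilon_\D(\hat r)\le\min_{j,\;r\in\F_j}\bigg\{\epsilon_\D(r)
+cLB\big(\nu T\sqrt H+GH\sqrt T\big)
\sqrt{\frac{\ln(3q_jC/\delta)}M}\bigg\}.
\]
\end{corollary}
For scalar features, the corresponding complexity term in
\cite[Theorem~3]{qu} has order $LBGTHq_j/\sqrt M$.

\subsection{Other Function Models and Gaussian Policies}
If $\F_j$ is a $q$-dimensional linear space clipped to $[-B,B]$, for example
a space of polynomials, then the entropy bound for VC-subgraph classes gives
$\kappa(\F_j)\le cB\sqrt q$ \cite[Sections~2.2 and~2.6]{vw}. For a ball of
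radius $B_j$ in a Gaussian reproducing kernel Hilbert space,
$\kappa(\F_j)\le B_j$ \cite[Chapter~6]{mohri}, and clipping does not increase
this value.

Consider also the linear feedback $a_t=\Theta s_t+\varsigma\xi_t$ with
$n_a$ inputs and standard Gaussian noise. Its score with respect to $\Theta$
is $\xi_t\otimes s_t/\varsigma$. This is unbounded, so $\Lambda_0=\infty$.
On the other hand, $\mathcal I(s)=I_{n_a}\otimes ss^\top/\varsigma^2$, and
Assumption~\ref{as:score} holds with any
$\nu^2\ge\frac1T\sum_t\E\|s_t\|^2/\varsigma^2$ and $G^2=n_a\nu^2$.
Theorem~\ref{thm:main} thus covers linear quadratic regulation with Gaussian
exploration and clipped rewards.

\section{Optimality Results}\label{sec:low}
In this section the risk is the trajectory risk with $l=\|\cdot\|$, which is
the loss used in the experiments of \cite{qu}. The \emph{excess risk} of $r$
is $\epsilon_\D(r)-\min_{j,\,r'\in\F_j}\epsilon_\D(r')$. Fix $d,T\ge1$,
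$\gamma\in[0,1)$ and $\nu,B>0$. Put $G=\nu\sqrt d$, so that
$\Gamma=\min\{dH,T\}$.

\begin{theorem}\label{thm:low}
Let $q\ge2$ and $1\le C<\infty$. There are a finite deterministic Markov
decision process, a policy with $\mathcal I(s)=\nu^2I_d$ and $\|g_t\|=G$, and
$C$ simplex classes with $q$ features that have the following property. For
every $M\ge1$, every $\delta\in(0,1/8]$ and every rule for
Problem~\ref{pr:main}, there is an initial distribution $\D$ under which,
with probability at least $\delta$, the selected reward has excess risk at
least
\begin{equation}\label{eq:low}
c'B\big(\nu T\sqrt H+GH\sqrt T\big)
\min\bigg\{1,\sqrt{\frac{\ln(qC/\delta)}M}\bigg\}.
\end{equation}
If $dH\le T$, the same holds for the stationarity risk.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:low}.
\end{proof}
By Lemma~\ref{lem:W}, the excess risk never exceeds $B\Lambda$. Together with
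Corollary~\ref{cor:lin}, this shows that \eqref{eq:low} is the minimax order
for every sample size, with no logarithmic gap. In particular, bounded scores
and known deterministic dynamics do not improve the worst case.

The next result shows that the factor $GTH$ in \eqref{eq:old} is a property
of the earlier rule, so a sharper analysis of that rule could not remove it.

\begin{proposition}\label{prop:old}
For every $M\ge\Gamma$ there is an instance with the same policy and two
nested classes, containing two rewards in total, on which the rule of
\cite{qu} has excess risk $BGTH/(24\sqrt M)$ with probability at least
$1-c/\Gamma$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:old}.
\end{proof}

\section{Conclusion}\label{sec:con}
For the risk of \cite{qu}, the cost of selecting a reward model is governed
by $\nu T\sqrt H+GH\sqrt T$. Clipped SRM attains this factor under second
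moment conditions, and no rule does better in the worst case. For the
stationarity risk we have proved the same upper bound, but its optimality
only when $dH\le T$. The results are statistical. We have not optimized the
constants, and we make no claim about the computational cost of
\eqref{eq:srm}, which need not be convex.

\appendices
\section{Proof of Lemma~\ref{lem:W}}\label{app:W}
We begin with an inequality for adapted sequences. Its proof uses the upper
barrier of \cite{bss}, recentered so that the dimension does not appear.

\begin{lemma}\label{lem:bar}
Let $\zeta_1,\dots,\zeta_n\in\R^d$ be square integrable and adapted to
$(\mathcal G_p)_{p=0}^n$. Let
$\Sigma_p=\E[\zeta_p\zeta_p^\top\mid\mathcal G_{p-1}]$. Then
\[
\E\max_{\|v\|\le1}\Big(\sum_{p=1}^n|\langle v,\zeta_p\rangle|\Big)^2
\le4\sum_{p=1}^n\big(n\,\E\|\Sigma_p\|+\E\|\zeta_p\|^2\big).
\]
\end{lemma}
\begin{proof}
For $0\preceq A\prec uI$, let $\Psi(u,A)=\tr[(uI-A)^{-1}-u^{-1}I]$. Each
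eigenvalue $\lambda$ of $A$ contributes $(u-\lambda)^{-1}-u^{-1}$. Hence
$\Psi$ is nonnegative, nonincreasing in $u$ and convex in $u$. Starting from
$A_0=0$, we construct $\mathcal G_p$-measurable matrices with
\begin{equation}\label{eq:inv}
0\preceq A_p\prec(n+p)I,\qquad \Psi(n+p,A_p)\le p/n .
\end{equation}
Given $A_{p-1}$, put $u=n+p$, $R=(uI-A_{p-1})^{-1}$ and
$D=\tr(R^2-u^{-2}I)=-\partial_u\Psi(u,A_{p-1})\ge0$. By convexity,
\begin{equation}\label{eq:cvx}
\Psi(u,A_{p-1})+D\le\Psi(u-1,A_{p-1})\le(p-1)/n .
\end{equation}
Define
\[
y_p=\zeta_p^\top R\zeta_p+\frac{\zeta_p^\top R^2\zeta_p}{D+1/n},\qquad
A_p=A_{p-1}+\frac{\zeta_p\zeta_p^\top}{y_p}.
\]
If $\zeta_p=0$, we set $A_p=A_{p-1}$, and \eqref{eq:inv} follows from
\eqref{eq:cvx}. Otherwise $y_p>\zeta_p^\top R\zeta_p$, which implies
$A_p\prec uI$. The Sherman--Morrison formula then gives
\[
\Psi(u,A_p)=\Psi(u,A_{p-1})
+\frac{\zeta_p^\top R^2\zeta_p}{y_p-\zeta_p^\top R\zeta_p}
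=\Psi(u,A_{p-1})+D+\frac1n ,
\]
and \eqref{eq:inv} again follows from \eqref{eq:cvx}.

The matrices $R-u^{-1}I$ and $R^2-u^{-2}I$ are positive semidefinite and
$\mathcal G_{p-1}$-measurable. The first has trace at most $1$ and the second
has trace $D$. Since $u\ge n$,
\[
\E[y_p\mid\mathcal G_{p-1}]
=\tr(\Sigma_pR)+\frac{\tr(\Sigma_pR^2)}{D+1/n}
\le\frac{\tr\Sigma_p}u+\|\Sigma_p\|
+\frac{u^{-2}\tr\Sigma_p+D\|\Sigma_p\|}{D+1/n}
\le2\|\Sigma_p\|+\frac{2\tr\Sigma_p}n .
\]
For $\|v\|\le1$, the Cauchy--Schwarz inequality and \eqref{eq:inv} give
\[
\Big(\sum_p|\langle v,\zeta_p\rangle|\Big)^2
\le\Big(\sum_py_p\Big)\,v^\top A_nv\le2n\sum_py_p .
\]
Taking the maximum over $v$ and then expectations proves the claim.
\end{proof}

We now prove Lemma~\ref{lem:W}. Let $\mathcal H_t$ be generated by
$z_1,\dots,z_t$. For $t\le0$, let $\mathcal H_t$ be trivial and $e_t=0$. Put
\[
b_k=\sum_{t=\max\{1,k-H+1\}}^{k}\gamma^{k-t}g_t,\qquad
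V=\max_{\|v\|\le1}\sum_{k=1}^T|\langle v,b_k\rangle| .
\]
Then $e_k=b_k+\gamma^He_{k-H}$. If $H=T$, this gives $W=V$. If $H<T$, then
$\gamma^H\le\mathrm e^{-(1-\gamma)H}\le\mathrm e^{-1}$, so
$W\le V+W/\mathrm e$. In both cases $W^2\le3V^2$.

The scores are martingale differences for $(\mathcal H_t)$. Therefore
\[
\Sigma_k:=\E[b_kb_k^\top\mid\mathcal H_{k-H}]
=\sum_{t=\max\{1,k-H+1\}}^{k}\gamma^{2(k-t)}\,
\E[\mathcal I(s_t)\mid\mathcal H_{k-H}] .
\]
Each $t$ occurs for at most $H$ values of $k$. Jensen's inequality and
Assumption~\ref{as:score} thus give
\[
\sum_k\E\|\Sigma_k\|\le HT\nu^2,\qquad\sum_k\E\|b_k\|^2\le HTG^2 .
\]
Split $\{1,\dots,T\}$ into its $H$ residue classes modulo $H$. Let $V_a$ be
defined like $V$, with $k$ restricted to the class of $a\in\{1,\dots,H\}$.
The sequence $b_a,b_{a+H},\dots$ has at most $\lceil T/H\rceil\le2T/H$ terms
and is adapted to $\mathcal G_p=\mathcal H_{a+(p-1)H}$. By
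Lemma~\ref{lem:bar},
\[
\E V^2\le H\sum_{a=1}^H\E V_a^2
\le4H\Big(\frac{2T}H\,HT\nu^2+HTG^2\Big)=8\nu^2T^2H+4G^2H^2T .
\]
Hence $\E W^2\le24\nu^2T^2H+12G^2H^2T\le\Lambda^2$.\qed

\section{Proof of Lemma~\ref{lem:P}}\label{app:P}
Write $\F=\F_j$ and $W_i=W(\tau^i)$. Let $A(r)$ be the $m\times M$ matrix
with columns $l_j(\gJ_{\tau^i}(r))$, and let $\mathcal M=\{A(r):r\in\F\}$.
Then
\begin{equation}\label{eq:frob}
MP_j=\E_\sigma\sup_r\|A(r)\sigma\|,\qquad
\|A(r)\|_F\le LB\Big(\sum_iW_i^2\Big)^{1/2}\le LB\sqrt M\sum_k\bar e_k .
\end{equation}

\emph{Proof of \eqref{eq:Pa}.} We first claim that, for any points
$z_1,\dots,z_n$ and weights $a_p\ge0$,
\begin{equation}\label{eq:wt}
\E\sup_{r\in\F}\sum_pa_p\xi_p\,r(z_p)\le\kappa(\F)\,\|a\| .
\end{equation}
To see this, form a sample in which $z_p$ is repeated
$\lfloor Na_p^2\rfloor$ times. Let $S_p$ be the sum of the signs attached to
these copies. By the definition of $\kappa$,
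\[
\E\sup_r\sum_pN^{-1/2}S_p\,r(z_p)\le\kappa(\F)\,\|a\| .
\]
As $N\to\infty$, the vector $(N^{-1/2}S_p)_p$ converges in law to
$(a_p\xi_p)_p$, with bounded second moments. The supremum is a Lipschitz
function of this vector because $|r|\le B$. So the expectations converge,
which proves \eqref{eq:wt}.

For each $i$, apply (F4) to the matrix $(e^i_1,\dots,e^i_T)$ to obtain a
probability vector $(\mu_{ik})_k$. For $r,r'\in\F$,
\[
\|A(r)-A(r')\|_F^2
\le L^2\sum_i\Big\|\sum_ke^i_k\,(r-r')(z^i_k)\Big\|^2
\le\frac\pi2L^2\sum_{i,k}W_i^2\mu_{ik}\big(r(z^i_k)-r'(z^i_k)\big)^2 .
\]
By (F2), and by \eqref{eq:wt} with the weights $W_i\sqrt{\mu_{ik}}$,
\[
w(\mathcal M)\le\sqrt{\pi/2}\;L\,\kappa(\F)\Big(\sum_iW_i^2\Big)^{1/2}.
\]
Now (F3) and \eqref{eq:frob} give \eqref{eq:Pa}.

\emph{Proof of \eqref{eq:Pb}.} Put $Q=LM\sum_k\bar e_k\Rad_{\T_k}(\F)$. For
each $k$, apply (F5) to $U_k=\{(r(z_k^i))_i:r\in\F\}$. Write
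$r(z^i_k)=u'_{ki}(r)+u''_{ki}(r)$ with $u'_k(r)\in U_k'$ and
$u''_k(r)\in U''_k$. Let $A''(r)$ have the columns
$l_j(\sum_ke^i_ku''_{ki}(r))$. The column norms of $A(r)-A''(r)$ sum to at
most $L\sum_k\bar e_k\|u'_k(r)\|_1\le cQ$. Therefore
\[
\|A(r)\sigma\|\le\|A''(r)\sigma\|+cQ,\qquad
\|A''(r)\|_F\le\|A(r)\|_F+cQ .
\]
Let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\R^d$.
Then
\[
w(\{A''(r):r\in\F\})
\le L\,\E\sup_r\sum_{i,k}\langle\xi^i,e^i_k\rangle u''_{ki}(r)
\le L\sum_k\E\sup_{u\in U_k''}\sum_i\langle\xi^i,e^i_k\rangle u_i
\le L\sum_k\bar e_k\,w(U''_k)\le cQ .
\]
The first step is (F2). The third is also (F2), since for fixed $k$ the
variables $\langle\xi^i,e_k^i\rangle$ are independent Gaussians with
variances at most $\bar e_k^2$. Applying (F3) to $\{A''(r)\}$ and using
\eqref{eq:frob} gives \eqref{eq:Pb}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
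(i) Fix $j$ and put $\eta_j=LB\Lambda\sqrt{x_j/M}$. Consider the scalar class
\[
\mathcal L_j=\{\tau\mapsto\langle v,l_j(\gJ_\tau(r))\rangle:\
r\in\F_j,\ \|v\|\le1\}.
\]
Its empirical Rademacher complexity is $P_j$. Its members are bounded by
$LK_j$, and by Lemma~\ref{lem:W} their variances are at most
$L^2B^2\Lambda^2$. Also $LK_jx_j/M=\eta_j/7$. By (F1), outside an event of
probability $3\mathrm e^{-x_j}=\rho_j\delta$,
\begin{equation}\label{eq:event}
\sup_{r\in\F_j}\Big\|\E\,l_j(\gJ_\tau(r))
-\frac1M\sum_il_j(\gJ_{\tau^i}(r))\Big\|
\le4P_j+\Big(\sqrt2+\frac{38}{21}\Big)\eta_j,
\qquad P_j\le2\E P_j+\frac27\eta_j .
\end{equation}
Since $(y-K)_+\le y^2/(4K)$, the bias caused by clipping satisfies
\[
\big\|\E\,l(\gJ_\tau(r))-\E\,l_j(\gJ_\tau(r))\big\|
\le L\,\E\big(\|\gJ_\tau(r)\|-K_j\big)_+
\le\frac{LB^2\Lambda^2}{4K_j}=\frac74\eta_j .
\]
The map $\varphi$ is $1$-Lipschitz and $\sqrt2+\frac{38}{21}+\frac74<5$.
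Hence $|\epsilon_\D(r)-\hat\epsilon_j(r)|\le\pen_j$ on $\F_j$. A union bound
over $j$ proves (i).

(ii) On the same event, for every $j$ and $r\in\F_j$,
\[
\epsilon_\D(\hat r)\le\hat\epsilon_{\hat\jmath}(\hat r)+\pen_{\hat\jmath}
\le\hat\epsilon_j(r)+\pen_j\le\epsilon_\D(r)+2\pen_j .
\]
This is \eqref{eq:or1}. By \eqref{eq:Pa}, Jensen's inequality and
Lemma~\ref{lem:W}, $\E P_j\le cL\Lambda(\kappa(\F_j)+B)/\sqrt M$. The second
part of \eqref{eq:event} and $x_j\ge1$ then give
$\pen_j\le cL\Lambda(\kappa(\F_j)+B\sqrt{x_j})/\sqrt M$, which proves
\eqref{eq:or2}.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We embed agnostic binary classification in the IRL problem so that one error
costs a multiple of $B\Lambda$. The testing arguments at the end are the
standard ones \cite[Chapter~2]{tsybakov}.

\emph{The process.} Let $N_1=\lfloor\log_2C\rfloor$,
$N_2=\lfloor\log_2q\rfloor$ and $N=N_1+N_2\ge\frac12\log_2(qC)$. The initial
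state is a pair $(X,Y)\in\{1,\dots,N\}\times\{0,1\}$. Actions lie in
$\{-1,1\}^d$, and the state records them:
$s_k=(X,Y,a_1,\dots,a_{k-1})$. The policy is
$\pi(a;s,\theta)\propto\exp(\nu\theta^\top a)$, and the expert has
$\theta=0$. The actions are then uniform and independent of each other and of
$(X,Y)$. Moreover $g_t=\nu a_t$, so $\mathcal I(s)=\nu^2I_d$ and
$\|g_t\|=G$. The expert's parameter is optimal, for instance, for the reward
$-\langle a_k,a_{k-1}\rangle$ at times $k\ge2$, whose mean is
$-\|\E_\theta a_1\|^2$. As in Theorem~\ref{thm:main}, the candidate classes
need not contain this reward.

\emph{Rewards with large gradients.} Let $h_n=\sum_{i=0}^{n-1}\gamma^i$. From
$1-\gamma^n\ge1-\mathrm e^{-n(1-\gamma)}\ge\frac12\min\{1,n(1-\gamma)\}$ and
$1/(1-\gamma)\ge H/2$, we get
\begin{equation}\label{eq:h}
h_n\le H\ \ (n\le T),\qquad h_n\ge\frac H4\ \ (n\ge T/2),\qquad
\frac{TH}8\le\sum_{t=1}^T\sum_{k=t}^T\gamma^{k-t}=\sum_{n=1}^Th_n\le TH .
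\end{equation}
We use Khintchine's inequality
$\E|\langle\sigma,y\rangle|\ge\|y\|/\sqrt2$ \cite{szarek}. Let
$u^{(1)}(z_k)\in\{-1,1\}$ be the sign of the first coordinate $e_{k,1}$ of
$e_k$, with ties set to $1$. This is a function of $z_k$. Since
$\sum_{i<k}\gamma^{2i}\ge h_k/2$,
\[
\E\|\gJ_\tau(u^{(1)})\|\ge\|\E\gJ_\tau(u^{(1)})\|\ge\sum_k\E|e_{k,1}|
\ge\frac\nu{\sqrt2}\cdot\frac T2\sqrt{\frac H8}=\frac{\nu T\sqrt H}8 .
\]
Let $u^{(2)}\equiv1$, so that $\gJ_\tau(u^{(2)})=\nu\sum_th_{T-t+1}a_t$. Then
\[
\E\|\gJ_\tau(u^{(2)})\|\ge\frac{\E\|\gJ_\tau(u^{(2)})\|_1}{\sqrt d}
\ge\frac G{\sqrt2}\Big(\sum_{n=1}^Th_n^2\Big)^{1/2}\ge\frac{GH\sqrt T}8 .
\]
For the trajectory risk, choose $u\in\{u^{(1)},u^{(2)}\}$ to maximize
$\beta:=\E\|\gJ_\tau(u)\|$. For the stationarity risk, choose $u=u^{(1)}$ and
$\beta:=\|\E\gJ_\tau(u)\|$, and note that $dH\le T$ implies
$GH\sqrt T\le\nu T\sqrt H$. In both cases $\beta\ge\Lambda/80$.

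\emph{The classes.} For $f\in[0,1]^N$, let $r_f(z)=B\,|f_X-Y|\,u(z)$. This is
affine in $f$, because $Y\in\{0,1\}$. Each binary choice of the first $N_1$
coordinates of $f$ defines a class, in which the other $N_2$ coordinates
range over $[0,1]$. Such a class is the convex hull of $2^{N_2}\le q$
features bounded by $B$. Repeating features and classes if necessary, we get
exactly $C$ simplex classes with $q$ features. The vector $\gJ_\tau(u)$ is
independent of $(X,Y)$, so for either risk
\[
\epsilon_\D(r_f)=B\beta\,\E|f_X-Y| .
\]
For $b\in\{0,1\}^N$ and $\alpha\in(0,1]$, let $\D_b$ make $X$ uniform and set
$Y=b_X$ with probability $(1+\alpha)/2$. Then
$\E|f_X-Y|=(1-\alpha)/2+\alpha\Delta_b(f)$, where
$\Delta_b(f)=\frac1N\sum_p|f_p-b_p|$. Since $r_b$ belongs to one of the
classes,
\begin{equation}\label{eq:exc}
\text{the excess risk of $r_f$ under $\D_b$ equals }B\beta\alpha\Delta_b(f).
\end{equation}

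\emph{Testing.} Let $r_{\hat f}$ be the output of the rule, and let
$\mathbb P_b$ be the law of $\T$ under $\D_b$. Given the initial states, the
law of $\T$ does not depend on $b$. So, for $\alpha\le1/2$,
\[
\mathrm{KL}(\mathbb P_b,\mathbb P_{b'})
=M\Delta_b(b')\,\alpha\ln\frac{1+\alpha}{1-\alpha}
\le3M\alpha^2\Delta_b(b') .
\]

First take $\alpha=\alpha_1:=\min\{1/2,\sqrt{N/(6M)}\}$. If $b$ and $b'$
differ only in coordinate $p$, Pinsker's inequality bounds the total
variation distance by $1/2$. Hence
$\E_b|\hat f_p-b_p|+\E_{b'}|\hat f_p-b'_p|\ge1/2$. Averaging over $p$ and $b$
yields some $b$ with $\E_b\Delta_b(\hat f)\ge1/4$. As $\Delta_b\le1$, it
follows that $\mathbb P_b(\Delta_b(\hat f)\ge1/8)\ge1/7>\delta$.

Next take
$\alpha=\alpha_2:=\min\{1/2,\sqrt{\ln(1/(4\delta))/(3M)}\}$, and compare the
all-zero and all-one vectors. We have
$\Delta_{\mathbf 0}(\hat f)+\Delta_{\mathbf 1}(\hat f)=1$. The
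Bretagnolle--Huber inequality gives
\[
\mathbb P_{\mathbf 0}\big(\Delta_{\mathbf 0}(\hat f)\ge\tfrac12\big)
+\mathbb P_{\mathbf 1}\big(\Delta_{\mathbf 1}(\hat f)\ge\tfrac12\big)
\ge\tfrac12\,\mathrm e^{-3M\alpha^2}\ge2\delta ,
\]
so one of the two probabilities is at least $\delta$.

By \eqref{eq:exc}, some $\D$ forces an excess risk of at least
$B\beta\max\{\alpha_1,\alpha_2\}/8$ with probability at least $\delta$.
Finally, $\beta\ge\Lambda/80$, $N\ge\frac12\ln(qC)$, and
$\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ for $\delta\le1/8$. This gives
\eqref{eq:low}.\qed

\section{Proof of Proposition~\ref{prop:old}}\label{app:old}
Use the process of Appendix~\ref{app:low} with $N=1$ and $b=1$. Take
$\F_1=\{r_0\}$ and $\F_2=\{r_0,r_1\}$, and put $\eta=BGTH/(24\sqrt M)$. From
$\Lambda=5GTH((dH)^{-1/2}+T^{-1/2})$ we have
\[
\frac5{\sqrt\Gamma}\le\frac\Lambda{GTH}\le\frac{10}{\sqrt\Gamma}.
\]
Thus $M\ge\Gamma$ implies $\eta\le B\Lambda/120\le B\beta$, and we may choose
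$\alpha=\eta/(B\beta)$. By \eqref{eq:exc}, $r_0$ has excess risk $\eta$.

Since $\F_1$ is a singleton, $R_\T(\F_1)=0$. Since $|r_1-r_0|=B$ everywhere,
\[
\Rad_{\T_k}(\F_2)=\frac B{2M}\,\E\Big|\sum_i\sigma_i\Big|
\ge\frac B{2\sqrt{2M}} .
\]
By \eqref{eq:h}, $2R_\T(\F_2)\ge BGTH/(8\sqrt{2M})\ge2\eta$. The rule of
\cite{qu} can therefore return $r_1$ only if
\[
\frac1M\sum_i\big(\|\gJ_{\tau^i}(r_0)\|-\|\gJ_{\tau^i}(r_1)\|\big)\ge2\eta .
\]
The left side has mean $\eta$, and by Lemma~\ref{lem:W} its variance is at
most $B^2\Lambda^2/M$. By Chebyshev's inequality, this event has probability
at most $(24\Lambda/(GTH))^2\le240^2/\Gamma$.\qed

\begin{thebibliography}{99}
\bibitem{abbeel} P. Abbeel and A. Y. Ng, ``Apprenticeship learning via
inverse reinforcement learning,'' in \emph{ICML}, 2004.
\bibitem{ziebart} B. D. Ziebart, A. Maas, J. A. Bagnell, and A. K. Dey,
``Maximum entropy inverse reinforcement learning,'' in \emph{AAAI}, 2008.
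\bibitem{pirotta} M. Pirotta and M. Restelli, ``Inverse reinforcement
learning through policy gradient minimization,'' in \emph{AAAI}, 2016.
\bibitem{ramponi} G. Ramponi, G. Drappo, and M. Restelli, ``Inverse
reinforcement learning from a gradient-based learner,'' arXiv:2007.07812,
2020.
\bibitem{belomestny} D. Belomestny, A. Naumov, A. Rubtsov, and S. Samsonov,
``Statistical analysis of inverse entropy-regularized reinforcement
learning,'' arXiv:2512.06956, 2025.
\bibitem{schlag} A. Schlaginhaufen and M. Kamgarpour, ``Fast rates for
inverse reinforcement learning,'' arXiv:2605.14599, 2026.
\bibitem{koltchinskii} V. Koltchinskii, ``Rademacher penalties and structural
risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{bbl} P. L. Bartlett, S. Boucheron, and G. Lugosi, ``Model selection
and error estimation,'' \emph{Mach. Learn.}, vol.~48, 2002.
\bibitem{qu} C. Qu, J. He, X. Duan, and J. Chen, ``Model selection for
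inverse reinforcement learning via structural risk minimization,''
arXiv:2312.16566.
\bibitem{papini} M. Papini, M. Pirotta, and M. Restelli, ``Smoothing policies
and safe policy gradients,'' \emph{Mach. Learn.}, vol.~111, 2022.
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan
sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{sv} N. Srivastava and R. Vershynin, ``Covariance estimation for
distributions with $2+\varepsilon$ moments,'' \emph{Ann. Probab.}, vol.~41,
2013.
\bibitem{cnw} M. B. Cohen, J. Nelson, and D. P. Woodruff, ``Optimal
approximate matrix product in terms of stable rank,'' in \emph{ICALP}, 2016.
\bibitem{williams} R. J. Williams, ``Simple statistical gradient-following
algorithms for connectionist reinforcement learning,'' \emph{Mach. Learn.},
vol.~8, 1992.
\bibitem{bbm} P. L. Bartlett, O. Bousquet, and S. Mendelson, ``Local
Rademacher complexities,'' \emph{Ann. Statist.}, vol.~33, 2005.
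\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos
processes and the restricted isometry property,'' \emph{Comm. Pure Appl.
Math.}, vol.~67, 2014. Numbering as in arXiv:1207.0235.
\bibitem{pisier} G. Pisier, ``Grothendieck's theorem, past and present,''
\emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.
\bibitem{bl} W. Bednorz and R. Lata{\l}a, ``On the boundedness of Bernoulli
processes,'' \emph{Ann. of Math.}, vol.~180, 2014.
\bibitem{gt} A. Gittens and J. A. Tropp, ``Error bounds for random matrix
approximation schemes,'' arXiv:0911.4108, 2009.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, ``Bandits with
heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher
complexities,'' in \emph{ALT}, 2016.
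\bibitem{lei} Y. Lei, \"U. Dogan, D.-X. Zhou, and M. Kloft, ``Data-dependent
generalization bounds for multi-class classification,'' \emph{IEEE Trans.
Inf. Theory}, vol.~65, 2019.
\bibitem{fr} D. J. Foster and A. Rakhlin, ``$\ell_\infty$ vector contraction
for Rademacher complexity,'' arXiv:1911.06468, 2019.
\bibitem{mohri} M. Mohri, A. Rostamizadeh, and A. Talwalkar,
\emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence
and Empirical Processes}. Springer, 1996.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.
\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin
inequality,'' \emph{Studia Math.}, vol.~58, 1976.
\end{thebibliography}

\end{document}
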